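# DEGREE THRESHOLDS FOR CONVEX APPROXIMATION SCHEMES IN DISTRIBUTIONALLY ROBUST OPTIMIZATION WITH ENTROPIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ambiguity sets defined by a mean ellipsoid, a covariance interval and sub-Gaussian entropic dominance. Worst-case expectations of quadratic functions over these sets are tractable. We determine the largest degree of polynomials $h$ for which $\sup_P|\mathbb E_P[h]|$ has a convex upper bound that is computable in randomized polynomial time and tight up to a factor independent of the dimension. We assume that the mean ellipsoid is bounded in units of the standard deviation and that $\mathrm{NP}\not\subset\mathrm{BPP}$. If the covariance interval has a fixed relative width, the answer is five. The bound is a semidefinite program of polynomial size, whereas constant-factor approximation is NP-hard in degree six. If mean and covariance are known exactly, the answer drops to three. For this result, we construct strictly sub-Gaussian distributions whose fourth moments encode matrix $4$-norms.

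**Key words.** distributionally robust optimization, entropic dominance, safe approximation, semidefinite programming, noncommutative Grothendieck inequality, hardness of approximation

**AMS subject classifications.** 90C17, 90C22, 90C26, 90C60, 60E15

## 1. Introduction.

We study approximation schemes for the distributionally robust optimization problem (DROP)

$$\min_{x\in\mathcal X}\ \sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\tag{1.1}$$

where $f(x,\cdot)$ may be nonconcave and $\mathcal P$ consists of the distributions on $\mathbb R^p$ with

$$\begin{gathered}|\bar\Sigma^{-1/2}\mathbb E_P[\xi]|\le\Delta,\qquad \Sigma_0\preccurlyeq\operatorname{Cov}_P[\xi]\preccurlyeq I,\\ \ln\mathbb E_P[\exp(y^T(\xi-\mathbb E_P[\xi]))]\le |y|^2/2\quad\text{for all }y\in\mathbb R^p.\end{gathered}\tag{1.2}$$

Here, $\Delta\ge0$, $\bar\Sigma\succ0$ and $0\preccurlyeq\Sigma_0\preccurlyeq I$. An affine change of variables brings the ambiguity set of Milz and Ulbrich [18] into this form whenever its upper covariance bound is positive definite.

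In [18], $f(x,\cdot)$ is replaced by its second order expansion $m(x,\cdot)$ at zero. The lower level problem then splits into a trust-region problem and a semidefinite program (SDP). The error is at most $\|f(x,\cdot)-m(x,\cdot)\|_{\mathcal P}$, where

$$\|h\|_{\mathcal P}=\sup_{P\in\mathcal P}|\mathbb E_P[h(\xi)]|.\tag{1.3}$$

An upper bound on (1.3) turns the scheme into a safe approximation in the sense of [3]. We ask for which polynomials $h$ there is such a bound that is convex, tractable, and tight up to a factor independent of $p$.

We assume throughout that the mean ellipsoid has bounded radius. If $\Sigma_0\preccurlyeq(1-\delta)I$ for a fixed $\delta>0$, we construct such a bound for degree five and prove that constant-factor approximation is NP-hard for degree six. The reason is that ambiguity halves the degree. Up to constants, (1.3) is a Gaussian average of maximization problems of degree $\lfloor(\deg h)/2\rfloor$ over a matrix interval. Quadratic problems of this kind obey a Grothendieck inequality, and cubic ones are hard.

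More information about the covariance makes the problem harder. If $\Delta=0$ and $\Sigma_0=I$, the scheme of [18] is exact for cubic polynomials, but no bound of the desired kind exists for quartic ones unless $\mathrm{NP}\subset\mathrm{BPP}$. This obstruction persists for $\Sigma_0\succcurlyeq(1-p^{-\gamma})I$ with any fixed $\gamma>0$. It arises because entropic dominance, together with $\operatorname{Cov}_P[\xi]=I$, forces the fourth cumulant to be a nonpositive form.

Entropic dominance was introduced into distributionally robust optimization in [7], where a sequence of conic relaxations is solved; see also the survey [16]. Polynomial DROPs with finitely many moment constraints are treated by sum-of-squares hierarchies in, e.g., [21]. These works do not give dimension-free guarantees for nonconcave polynomials over (1.2).

In robust optimization, tractable Taylor schemes stop at order two [9, 22]. Under the exponential time hypothesis, quartic forms cannot be maximized over a ball within a constant factor in polynomial time [1]. Since a very large mean ellipsoid turns (1.3) into such a problem, some restriction on its radius is needed.

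For convex functions, sub-Gaussian expectations are controlled by the comparison theorem of van Handel [26], which builds on [17, 25]. Sum-of-squares certificates for moments of linear forms are given in [8]. To treat nonconvex functions, we combine [26] with the coupling of Hua, Song and Tudose [15] and the martingale embedding used in [10, 24]. The noncommutative Grothendieck inequality is due to Pisier [23] and Haagerup [13], and its algorithmic use to Naor, Regev and Vidick [20]. Our reductions start from [4, 14]. The subsampling argument in subsection 6.3 uses Maurey's empirical method and follows ideas from [2, 11].

**Outline of the paper.** Section 2 states the main results. In section 3, we compare (1.3) with a Gaussian envelope, which we bound by an SDP in section 4. Section 5 contains the hardness result for degree six, and section 6 treats narrow covariance intervals. Section 7 lists open questions.

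**Notation.** The Euclidean norm is $|\cdot|$, the $\ell_r$-norm is $\|\cdot\|_r$, and the spectral norm is $\|\cdot\|$. The symmetric $p\times p$-matrices form the space $\mathbb S^p$ with inner product $\bullet$. The real polynomials on $\mathbb R^p$ of degree at most $k$ form the space $\Pi_k$. The vectors $G$ and $Z$ are independent and standard normal. We write $X\in\mathcal S_\sigma$ if $\mathbb E[e^{y^TX}]\le e^{\sigma^2|y|^2/2}$ for all $y$. Such a vector is centered and has covariance at most $\sigma^2I$. The relation $X\le_{\rm cx}Y$ means $\mathbb E[\phi(X)]\le\mathbb E[\phi(Y)]$ for all convex $\phi$. The constants $c,C>0$ may change between lines and never depend on $p$.

## 2. Approximation schemes and main results.

A *family* consists of one set (1.2) for each $p$, with rational data computable in time polynomial in $p$, such that

$$\Delta\|\bar\Sigma\|^{1/2}\le\kappa\tag{2.1}$$

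for a constant $\kappa\ge0$. A family is *wide* if $\Sigma_0\preccurlyeq(1-\delta)I$ for a constant $\delta\in(0,1]$. It is *narrow* if $\Sigma_0\succcurlyeq(1-p^{-\gamma})I$ for a constant $\gamma>0$.

**Definition 2.1.** *A scheme of degree $k$ for a family is a randomized algorithm that, given $p$, returns a convex function $U:\Pi_k\to\mathbb R$ in time polynomial in $p$. The function $U$ can be evaluated to any given number of digits in polynomial time. With probability at least $0.9$, it satisfies*

$$\|h\|_{\mathcal P}\le U(h)\le C\|h\|_{\mathcal P}\quad\text{for all }h\in\Pi_k.\tag{2.2}$$

**Theorem 2.2.** *The following statements hold.*

1. *Every wide family has a scheme of degree five, with $C$ depending only on $\kappa$ and $\delta$. The function $U$ is a seminorm, and its epigraph has a semidefinite representation of polynomial size.*
2. *For every wide family, approximating $\|h\|_{\mathcal P}$ for $h\in\Pi_6$ within any constant factor is NP-hard.*
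3. *If $\Delta=0$ and $\Sigma_0=I$, then $\|h\|_{\mathcal P}=|h(0)+\frac12\operatorname{tr}\nabla^2h(0)|$ for all $h\in\Pi_3$.*
4. *If a narrow family has a scheme of degree four, then $\mathrm{NP}\subset\mathrm{BPP}$. This applies in particular to $\Delta=0$ and $\Sigma_0=I$.*

Part 1 yields a safe version of the scheme in [18]. Let $f(x,\cdot)\in\Pi_5$, let $F$ be the objective function of (1.1), and let $F_2$ be its counterpart for $m$. With $h_x=f(x,\cdot)-m(x,\cdot)$, the estimate (2.2) gives

$$F(x)\le F_2(x)+U(h_x)\le F(x)+(C+1)\|h_x\|_{\mathcal P}\quad\text{for all }x\in\mathcal X.$$

This bound is exact for quadratic functions, and it is convex in $x$ if $f$ is affine in $x$.

The absolute value in (1.3) cannot be dropped. If $\Sigma_0=0$ and $h$ is a quartic form, then $\sup_P\mathbb E_P[h]$ is positive if $h$ takes a positive value and zero otherwise. Distinguishing these cases is NP-hard [19]. For least-squares objectives, no absolute value is involved, and we obtain a threshold for the worst-case expectation itself.

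**Theorem 2.3.** *Consider a wide family and polynomial mappings $r:\mathbb R^p\to\mathbb R^s$.*

1. *In randomized time polynomial in $p$ and $s$, one can construct a convex, polynomial-time computable function $V$ such that, with probability at least $0.9$,*
$$\sup_{P\in\mathcal P}\mathbb E_P[|r|^2]\le V(r)\le C\sup_{P\in\mathcal P}\mathbb E_P[|r|^2]$$
*for all $r$ of degree at most three. The constant depends only on $\kappa$ and $\delta$.*
2. *For $r$ of degree four, approximating this supremum within any constant factor is NP-hard.*

## 3. A Gaussian envelope.

For a polynomial mapping $h:\mathbb R^p\to\mathbb R^s$ of degree at most $k$ and $A\succcurlyeq0$, we define

$$Hh(g,A)=\sum_{j\le k/2}\frac1{j!}\Big(-\frac12A\bullet\nabla^2\Big)^jh(g)=\mathbb E[h(g+\mathrm iA^{1/2}Z)],\tag{3.1}$$

$$W_g(h)=\max_{0\preccurlyeq A\preccurlyeq I}|Hh(g,A)|,\qquad W(h)=\mathbb E[W_G(h)^2]^{1/2}.\tag{3.2}$$

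The function $Hh(g,\cdot)$ has degree at most $\lfloor k/2\rfloor$. We rely on three known results.

**Theorem 3.1** ([26, Thm. 1.1], [15, Prop. 3.3], [6, Thm. 11]).

1. *There is a universal constant $K$ such that $X\le_{\rm cx}KG$ for all $X\in\mathcal S_1$.*
2. *Let $X$ take finitely many values and satisfy $X\le_{\rm cx}(1-\epsilon)G$ for some $\epsilon\in(0,1)$. Then $X$ and $G$ have a coupling with $\mathbb E[G\mid X]=X$ in which each conditional law of $G$ has a smooth log-concave density w.r.t. $N(0,I)$.*
3. *Every such law is the image of $N(0,I)$ under a $1$-Lipschitz mapping.*

We fix a rational $\sigma\ge K\sqrt{1+\kappa^2}$ and write $h_\sigma=h(\sigma\,\cdot)$. For scalar $h$, we put $h^\circ(\xi)=h(\xi)-\nabla h(0)^T\xi$.

**Proposition 3.2.** *For a wide family and fixed $k$, we have*

$$\sup_{P\in\mathcal P}\mathbb E_P[|h|^2]\le2W(h_\sigma)^2\le C\sup_{P\in\mathcal P}\mathbb E_P[|h|^2].\tag{3.3}$$

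*If $h$ is scalar, then*

$$\|h\|_{\mathcal P}\le\Delta|\bar\Sigma^{1/2}\nabla h(0)|+\sqrt2\,W(h^\circ_\sigma)\le C\|h\|_{\mathcal P}.\tag{3.4}$$

The proof uses two lemmas.

**Lemma 3.3.** *If $X\in\mathcal S_{1/K}$, then $\mathbb E[|h(X)|^2]\le W(h)^2$. Moreover, $W(h_\sigma)^2\le C\sup_{X\in\mathcal S_1}\mathbb E[|h(X)|^2]$.*

*Proof.* By Theorem 3.1, we have $X\le_{\rm cx}G$. For increasing finite $\sigma$-algebras $\mathcal F_j$ generating $\sigma(X)$, the vectors $(1-1/j)\mathbb E[X\mid\mathcal F_j]$ converge to $X$ almost surely. By Fatou's lemma, we may therefore assume that part 2 of Theorem 3.1 applies.

Condition on $X=x$, and let $\Psi$ be the mapping from part 3. For a Brownian motion $(\beta_t)$, define $Y_t=\mathbb E[\Psi(\beta_1)\mid\beta_t]$. Then $Y_0=x$, and $Y_1$ has the conditional law of $G$. Gaussian averaging preserves the Lipschitz constant, so $dY_t=\Gamma_t\,d\beta_t$ with $\|\Gamma_t\|\le1$. Hence, $A_t=\int_0^t\Gamma_u\Gamma_u^T\,du$ satisfies $0\preccurlyeq A_t\preccurlyeq I$.

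By (3.1), the gradient of $Hh$ w.r.t. $A$ is $-\frac12\nabla_g^2Hh$. Itô's formula shows that $Hh(Y_t,A_t)$ is a local martingale. It is a martingale because $\sup_t|Y_t|$ has all moments. Thus, $h(x)=\mathbb E[Hh(Y_1,A_1)]$ and $|h(x)|^2\le\mathbb E[W_{Y_1}(h)^2]$. Averaging over $x$ gives the first assertion.

Next, let $A(g)$ be a measurable maximizer in (3.2) for $h_\sigma$, and put $X_{u,t}=uG+tA(G)^{1/2}Z$. Conditioning on $G$ shows that $X_{u,t}\in\mathcal S_1$ if $u^2+t^2\le1$. The mapping $(u,t)\mapsto h(X_{u,t})$ is an $L^2$-valued polynomial of degree at most $k$. By Lagrange interpolation, its norm at $(\sigma,\mathrm i\sigma)$ is at most $C$ times its maximal norm on $[-1/2,1/2]^2$. Since $Hh_\sigma(G,A(G))=\mathbb E[h(X_{\sigma,\mathrm i\sigma})\mid G]$, the second assertion follows. ∎

**Lemma 3.4.** *Let $h\in\Pi_k$ satisfy $\nabla h(0)=0$, and put $\beta=\sup_{X\in\mathcal S_1}|\mathbb E[h(X)]|$. Then $\mathbb E[h(X)^2]\le C\beta^2$ for all $X\in\mathcal S_1$.*

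*Proof.* For $X\in\mathcal S_1$, the polynomial $t\mapsto\mathbb E[h(tX)]$ is bounded by $\beta$ on $[-1,1]$. Its coefficients are therefore bounded by $C\beta$, and $|\mathbb E[h]|\le C\beta$ on $\mathcal S_2$.

Let $\zeta$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Hoeffding's lemma gives $\zeta v\in\mathcal S_1$ for $|v|\le1$. Since $\mathbb E[\zeta^j]\ge1/4$ for $j\ne1$, the coefficient bound yields $|h(v)|\le C\beta$ for $|v|\le1$.

Now, let $X\in\mathcal S_1$ have law $P$, and let $w\ge0$ satisfy $\mathbb E[w(X)^2]\le1$. The vector $v=\mathbb E[w(X)X]$ has norm at most one. Writing $[v]$ for a point mass, define the centered law

$$Q=\tfrac14(wP+[-v])+\lambda[0],$$

where $\lambda\in[1/2,3/4]$ makes the total mass one.

The sub-Gaussian tail bound gives $\mathbb E[(y^TX)^{2j}]\le2^{j+1}j!|y|^{2j}$. Together with Minkowski's inequality and $(2j)!\ge2(j!)^2$ for $j\ge1$, this implies

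$$\mathbb E[(\cosh(y^TX)-1)^2]^{1/2}\le e^{2|y|^2}-1.$$

The same bound holds for $\cosh(y^Tv)-1$. From $e^t-1-t\le2(\cosh t-1)$, we obtain $\mathbb E_Q[e^{y^T\xi}]\le e^{2|y|^2}$. Hence, $Q\in\mathcal S_2$ and $|\mathbb E[w(X)h(X)]|\le C\beta$. It remains to choose $w$ proportional to the positive and the negative part of $h$. ∎

*Proof of Proposition 3.2.* Let $\xi\sim P\in\mathcal P$, and let $\varepsilon$ be an independent random sign. By (2.1), we have $\varepsilon\xi/\sigma\in\mathcal S_{1/K}$. Since $\mathbb E[|h(\xi)|^2]\le2\mathbb E[|h(\varepsilon\xi)|^2]$, Lemma 3.3 gives the first inequality in (3.3). Applying it to $h^\circ$ gives the first one in (3.4).

For $Q\in\mathcal S_1$, both $N(0,I)$ and $(1-\delta)N(0,I)+\delta Q$ belong to $\mathcal P$. Therefore,

$$|\mathbb E_Q[h]|\le(2/\delta)\|h\|_{\mathcal P},\qquad \mathbb E_Q[|h|^2]\le\delta^{-1}\sup_{P\in\mathcal P}\mathbb E_P[|h|^2].\tag{3.5}$$

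Lemma 3.3 now completes (3.3). As $\mathbb E_Q[h^\circ]=\mathbb E_Q[h]$, Lemmas 3.3 and 3.4 give $W(h^\circ_\sigma)\le C\|h\|_{\mathcal P}$. Finally,

$$\Delta|\bar\Sigma^{1/2}\nabla h(0)|=\|h-h^\circ\|_{\mathcal P}\le\|h\|_{\mathcal P}+\sqrt2\,W(h^\circ_\sigma).\qquad∎$$

## 4. Semidefinite bounds up to degree five.

We relax the maximum in (3.2) and discretize the expectation.

Let $q$ be a polynomial of degree at most two on $\mathbb S^p$. Write $q((I+S)/2)=q_0+\ell(S)+B(S,S)$ with $\ell$ linear and $B$ symmetric and bilinear. For the standard basis $(E_a)$ of $\mathbb S^p$, we define the SDP

$$R(q)=\max_{z,\,\Theta}\Big\{q_0+\sum_az_a\ell(E_a)+\sum_{a,b}\Theta_{ab}B(E_a,E_b):\ \Theta\succcurlyeq zz^T,\ \sum_{a,b}\Theta_{ab}E_aE_b\preccurlyeq I\Big\}.\tag{4.1}$$

**Lemma 4.1.** *With maxima over $0\preccurlyeq A\preccurlyeq I$, we have $\max q\le R(q)\le34\max|q|$.*

*Proof.* The choice $\Theta=zz^T$ gives the first inequality. For the second, let $\max|q|=1$. For $\|S\|,\|S'\|\le1$, we then have $|q_0|\le1$, $|\ell(S)|\le1$, $|B(S,S)|\le2$ and, by polarization, $|B(S,S')|\le4$.

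Extend $B$ to a bilinear form $u$ on $\mathbb C^{p\times p}$ by complexification and by composition with $S\mapsto(S+S^T)/2$. Separating real and imaginary parts shows that $\|u\|\le16$ w.r.t. the spectral norm. The noncommutative Grothendieck inequality [13, Thm. 1.1] gives, for Hermitian matrices $S_i$,

$$\Big|\sum_iu(S_i,S_i)\Big|\le2\|u\|\,\Big\|\sum_iS_i^2\Big\|.$$

A feasible point of (4.1) can be written as $\Theta=\sum_iz^i(z^i)^T$ with $z^1=z$. The matrices $S_i=\sum_az^i_aE_a$ satisfy $\sum_iS_i^2\preccurlyeq I$. Hence, the objective value is at most $1+1+32$. ∎

**Lemma 4.2.** *For fixed $k$, a randomized algorithm computes, in time polynomial in $p$ and $s$, an integer $L$ and at most $L$ rational points $g_i$ with the following property. With probability at least $0.9$, the seminorm $\widehat W(h)=(L^{-1}\sum_iW_{g_i}(h)^2)^{1/2}$ satisfies $W/2\le\widehat W\le2W$ on $\Pi_k^s$.*

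*Proof.* Let $D=\dim\Pi_k$, and let $\mathbf e(g)\in\mathbb R^D$ list the orthonormal Hermite polynomials. Expanding $Hh(\cdot,A)$ in this basis gives

$$W_g(h)\le|\mathbf e(g)|W(h),\qquad|W_g(h)-W_{g'}(h)|\le|\mathbf e(g)-\mathbf e(g')|W(h).\tag{4.2}$$

Each Hermite polynomial involves at most $k$ variables, so $\mathbb E[|\mathbf e(G)|^4]\le c_kD^2$. Draw $L$ independent copies of $G$ and discard those with $|\mathbf e(g)|^2>b=4c_kD^2$.

If $W(h)=1$, then (4.2) shows that $\widehat W(h)^2$ is an average of independent variables in $[0,b]$ with mean in $[3/4,1]$. The unit sphere of the norm $W$ has a $0.1$-net with at most $21^{sD}$ points. For $L\ge Cb^2sD$, Hoeffding's inequality gives $1/2\le\widehat W^2\le5/4$ on this net with probability at least $0.99$. Since $\widehat W$ is a seminorm, we obtain $0.58\le\widehat W\le1.25$ on the sphere. By (4.2), the remaining margin allows rounding the points to polynomially many digits. ∎

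*Proof of part 1 of Theorems 2.2 and 2.3.* If $h\in\Pi_5$, then $Hh(g,\cdot)$ is quadratic. By Lemma 4.1, the seminorm $R_g(h)=\max_\pm R(\pm Hh(g,\cdot))$ lies between $W_g(h)$ and $34W_g(h)$. We define

$$U(h)=\Delta|\bar\Sigma^{1/2}\nabla h(0)|+3\Big(L^{-1}\sum_iR_{g_i}(h^\circ_\sigma)^2\Big)^{1/2}.$$

Lemma 4.2 and (3.4) imply (2.2).

The feasible set of (4.1) has polynomially bounded diameter and contains an explicit ball of inverse polynomial radius. Hence, $R$ can be evaluated in polynomial time [12], and conic duality gives a semidefinite representation of its epigraph. Maxima, sums and Euclidean norms of nonnegative functions preserve this representation.

If $r$ has degree at most three, then $Hr(g,\cdot)$ is affine. We define $V(r)=8L^{-1}\sum_iR(|Hr_\sigma(g_i,\cdot)|^2)$. The required bounds follow from (3.3) and Lemmas 4.1 and 4.2. At each feasible point of (4.1), the objective is a positive semidefinite quadratic form in $r$. Therefore, $V$ is convex. ∎

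## 5. Hardness in degree six.

The halving of the degree can be reversed. Let $p=nb$, and split $\xi$ into blocks $\xi^1,\dots,\xi^n\in\mathbb R^b$. For a polynomial $q$ of degree $j$ on $\mathbb R^n$, define

$$h_q(\xi)=q(|\xi^1|^2/b,\dots,|\xi^n|^2/b),\qquad\bar q=\max_{[0,1]^n}|q|.$$

**Lemma 5.1.** *For a wide family, $\eta>0$ and $b\ge C(j,\kappa,\eta)\ln(2n)$, we have $(\delta/2)\bar q\le\|h_q\|_{\mathcal P}\le(1+\eta)\bar q$.*

*Proof.* Let $t\in[0,1]^n$. Independent coordinates equal to $\pm\sqrt{t_i}$ with equal probabilities in block $i$ define a law in $\mathcal S_1$ under which $h_q=q(t)$. The lower bound follows from (3.5).

For $X\in\mathcal S_1$ in $\mathbb R^b$ and $\lambda\in[0,1)$, we have

$$\mathbb E[e^{\lambda|X|^2/2}]=\mathbb E[e^{\sqrt\lambda G^TX}]\le(1-\lambda)^{-b/2}.$$

Chernoff's bound gives $\mathbb P(|X|>\sqrt b+u)\le e^{-u^2/2}$. Thus, for $P\in\mathcal P$, the variable $\rho=\max\{1,\max_i|\xi^i|/\sqrt b\}$ satisfies

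$$P\big(\rho>1+(\kappa+u)/\sqrt b\big)\le ne^{-u^2/2}.$$

Chebyshev's extremal inequality, applied along a ray, gives $|h_q(\xi)|\le\mathrm T_j(2\rho^2-1)\,\bar q$, where $\mathrm T_j$ is the Chebyshev polynomial. The factor $\mathrm T_j(2\rho^2-1)$ is a polynomial in $\rho-1$ with constant term one. By the tail bound, its expectation is at most $1+\eta$ for the stated $b$. ∎

*Proof of part 2 of Theorems 2.2 and 2.3.* Consider $L$ equations $a_ia_ja_l=b_e$ in variables $a\in\{\pm1\}^n$, each with three distinct indices, and put $\tau(a)=L^{-1}\sum_eb_ea_ia_ja_l$. This form is odd and multilinear. By [14], for every $\epsilon>0$, it is NP-hard to distinguish $\bar\tau\ge1-\epsilon$ from $\bar\tau\le\epsilon$, where $\bar\tau=\max_{[-1,1]^n}|\tau|$. Lemma 5.1 with $q(t)=\tau(2t-\mathbf 1)$ proves the assertion for $\Pi_6$.

For least squares, let $\pi_i>0$ be the fraction of equations containing $a_i$, and put $r_i=\partial_i\tau/\pi_i$. We have $\sum_i\pi_i=3$, and $|r_i|\le1$ on the cube. Euler's identity, the Cauchy–Schwarz inequality and polarization give

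$$3\tau(a)^2\le\sum_i\pi_ir_i(a)^2\le\|\nabla\tau(a)\|_1\le C\bar\tau\quad\text{for }a\in[-1,1]^n.$$

Apply Lemma 5.1 to $q(t)=\sum_iL\pi_i\,r_i(2t-\mathbf 1)^2$. As the numbers $L\pi_i$ are integers, $h_q$ is a sum of $3L$ squares of rational quartic polynomials. ∎

## 6. Narrow covariance intervals.

Let $X\in\mathcal S_1$ satisfy $\operatorname{Cov}[X]\succcurlyeq(1-\epsilon)I$ with $\epsilon\in(0,1]$. For a unit vector $y$, put $\zeta=y^TX$. The exponential function dominates its Taylor polynomial of degree five, so

$$\frac{t^3}6\mathbb E[\zeta^3]+\frac{t^4}{24}(\mathbb E[\zeta^4]-3)+\frac{t^5}{120}\mathbb E[\zeta^5]\le\frac{\epsilon t^2}2+t^6\quad\text{for }|t|\le1.$$

These moments are bounded by absolute constants. Taking $t=\pm\epsilon^{1/2}$, and then adding the inequalities for $t=\pm\epsilon^{1/4}$, we obtain for all $y$

$$|\mathbb E[(y^TX)^3]|\le C\sqrt\epsilon\,|y|^3,\qquad\mathbb E[(y^TX)^4]\le(3+C\sqrt\epsilon)|y|^4.\tag{6.1}$$

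If $\operatorname{Cov}[X]=I$, then $X$ is called *strictly sub-Gaussian*, and the limit $\epsilon\to0$ of (6.1) is classical [5]. All third moments then vanish, which proves part 3 of Theorem 2.2.

For part 4, we restrict (1.3) to a space of quartic forms and identify the dual norm on a large set of arguments.

### 6.1. Quartic forms on a square complex.

Let $d-1$ be prime, and consider the incidence graph of the projective plane of order $d-1$. It is bipartite and $d$-regular, has no cycles of length four, and its sides $V_0,V_1$ have $d^2-d+1$ vertices each. We write its edges as $e=(e_0,e_1)\in E$. Its nontrivial singular values equal $\sqrt{d-1}$. With uniform probability measures, this gives

$$\mathbb E_e[\alpha(e_0)\beta(e_1)]\le\mathbb E[\alpha]\,\mathbb E[\beta]+d^{-1/2}\|\alpha\|_{L^2}\|\beta\|_{L^2}.\tag{6.2}$$

We index coordinates by the edges of the Cartesian product of this graph with itself. They form four classes

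$$J_1=E\times V_0,\quad J_2=V_0\times E,\quad J_3=E\times V_1,\quad J_4=V_1\times E$$

of equal size $M\le d^5$. The cycles of length four in the product are exactly the *squares* $\omega=(e,f)\in E^2$, whose sides are

$$\omega_1=(e,f_0),\quad\omega_2=(e_0,f),\quad\omega_3=(e,f_1),\quad\omega_4=(e_1,f).$$

There are $Md$ squares, each coordinate lies in $d$ of them, and any two sides determine a square.

For a vector $y$, let $y^j$ be its restriction to $J_j$, and put $y_\omega=y_{\omega_1}y_{\omega_2}y_{\omega_3}y_{\omega_4}$. For $w,z:E^2\to\mathbb R$, we define $T_z(\xi)=\sum_\omega z(\omega)\xi_\omega$ and

$$\begin{aligned}\|w\|_\square&=\max\Big\{\frac1d\sum_\omega w(\omega)y_\omega:\ \|y^j\|_4\le1,\ j=1,\dots,4\Big\},\\ \|w\|_*&=\sup\Big\{\frac1d\sum_\omega w(\omega)z(\omega):\ \|T_z\|_{\mathcal P}\le1\Big\}.\end{aligned}$$

Hölder's inequality gives $\|w\|_\square\le\|w\|_\infty$. We take $\mathcal P$ from the narrow family in a dimension $p\ge4M$ with $\epsilon=p^{-\gamma}\le(4M)^{-4}$. The forms $T_z$ ignore the additional coordinates.

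**Theorem 6.1.** *For sufficiently large $d$, the following statements hold with constants depending only on $\kappa$.*

1. *We have $\|w\|_\square\le C\|w\|_*$ for all $w$.*
2. *If $\|w\|_\square\le1$ and $\|w\|_\infty\le d^{1/20}$, then there are a strictly sub-Gaussian vector $X$ and a number $\lambda\ge c$ such that $\mathbb E[X_\omega]=\lambda w(\omega)/d$ for all squares $\omega$. In particular, $\|w\|_*\le C$.*

*Proof of part 1.* It suffices to show that $z(\omega)=a_\omega$ satisfies $\|T_z\|_{\mathcal P}\le C\|a\|_4^4$ for each $a\in\mathbb R^{4M}$. Let $\xi=\mu+X\sim P\in\mathcal P$ with $X$ centered.

Assign independent random signs to the vertices of the product graph, and let $s_v$ be the product of the signs at the two ends of the edge $v$. A product of four such variables has mean zero unless the edges are equal in pairs or form a square. Hence,

$$\mathbb E_s\Big[\Big(\sum_va_vs_vX_v\Big)^4\Big]=3\Big(\sum_va_v^2X_v^2\Big)^2-2\sum_va_v^4X_v^4+24T_z(X).$$

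By (6.1), the left-hand side has expectation at most $(3+C\sqrt\epsilon)|a|^4$. By Jensen's inequality, the first term on the right has expectation at least $3(1-\epsilon)^2|a|^4$. Since $|a|^4\le4M\|a\|_4^4$, we obtain $\mathbb E[T_z(X)]\le C\|a\|_4^4$. Changing the sign of $a^1$ gives the same bound for $-T_z$.

It remains to account for $\mu$. The off-diagonal covariances of $X$ are at most $\epsilon$ in absolute value. By (6.1) and polarization, its mixed third moments are at most $C\sqrt\epsilon$. Therefore,

$$|\mathbb E[T_z(\xi)-T_z(X)]|\le C\sqrt\epsilon\,Md\|a\|_\infty^4+|T_z(\mu)|.$$

We have $\sqrt\epsilon\,Md\le1$. Since two sides determine a square, the Cauchy–Schwarz inequality gives $|T_z(\mu)|\le\kappa^4\|a\|_\infty^4$. ∎

### 6.2. Strictly sub-Gaussian vectors with prescribed fourth moments.

We first build a vector that has the required moments and violates entropic dominance by a controlled amount. Independent signs then remove the violation. Throughout, we use

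$$B=d^{1/20},\qquad\theta=d^{-1/3},\qquad\Gamma(y)=\sum_v\min\{y_v^4,y_v^2\}.$$

*Proof of part 2 of Theorem 6.1.* 1. *Construction.* Let $s=(s^1,s^2)$ consist of independent random signs indexed by $J_1\cup J_2$. Define $A(s)\in\mathbb R^{J_3\times J_4}$ by

$$A(s)_{\omega_3\omega_4}=w(\omega)s_{\omega_1}s_{\omega_2}/d,$$

with all other entries zero. Let $\mathcal G$ be the event $\|A(s)\|\le\theta$. It is invariant under $s^1\mapsto-s^1$ and under $s^2\mapsto-s^2$. We claim that

$$\mathbb P(\mathcal G^c)\le e^{-d}\quad\text{under every product law on the signs with }\|\mathbb E[s]\|_4\le1.\tag{6.3}$$

Indeed, $A(s)$ is block diagonal with one $d\times d$-block for each vertex $(e_1,f_1)$. Different entries of a block involve different signs and are therefore independent. The mean of a block has Frobenius norm at most $B/d\le\theta/2$. By Hoeffding's inequality and $1/4$-nets, the centered block has norm above $\theta/2$ with probability at most $81^d\exp(-\theta^2d^2/(32B^2))$. There are at most $d^4$ blocks, which gives (6.3).

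Given $s$, let $(Y^3,Y^4)$ be a centered Gaussian vector with standard normal marginals $Y^3,Y^4$ and cross-covariance $1_{\mathcal G}A(s)$. By the symmetries of $\mathcal G$, the vector $Y=(s^1,s^2,Y^3,Y^4)$ is centered and has covariance $I$. Moreover,

$$\mathbb E[Y_\omega]=\mathbb P(\mathcal G)\,w(\omega)/d.\tag{6.4}$$

In steps 2–4, we prove

$$\ln\mathbb E[e^{y^TY}]\le|y|^2/2+23\,\Gamma(y)\quad\text{for all }y.\tag{6.5}$$

2. *Removal of large coordinates.* With $u_j=(y^j)^Ts^j$ and $S=(y^3)^TA(s)y^4$, we have

$$\mathbb E[e^{y^TY}]=e^{(|y^3|^2+|y^4|^2)/2}\,\Psi,\qquad\Psi=\mathbb E[\exp(u_1+u_2+1_{\mathcal G}S)].$$

If $v\in J_1\cup J_2$ and $|y_v|>2$, then $y_vs_v\le y_v^2/2$. We may therefore set these coordinates to zero.

Put $t=1/(2B)$. For $j=3,4$, split $y^j=y^j_-+y^j_+$, where $y^j_+$ contains the entries of modulus above $t$. Then

$$\|y^j_-\|_4^4\le\Gamma(y),\qquad|y^j_+|^2\le t^{-2}\Gamma(y),\qquad\|y^j_+\|_{4/3}^{4/3}\le t^{-8/3}\Gamma(y).$$

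The absolute row and column sums of $A(s)$ are at most $B$. On $\mathcal G$, the Riesz–Thorin theorem thus bounds its operator norms on $\ell_4$ and $\ell_{4/3}$ by $\sqrt{\theta B}$. Each of the three terms of $S$ that contains a factor $y^j_+$ has modulus at most

$$\sqrt{\theta B}\,t^{-2}\Gamma(y)=4d^{-1/24}\Gamma(y)\le\Gamma(y).$$

Deleting them changes $\ln\Psi$ by at most $3\Gamma(y)$.

We may now assume that the entries of $\bar y=(y^1,y^2)$ are bounded by $2$, and those of $(y^3,y^4)$ by $t$. In this case, $Q=\|y\|_4^4\le4\Gamma(y)$, and it suffices to prove

$$\Psi\le\exp(|\bar y|^2/2+5Q).\tag{6.6}$$

3. *The integral without truncation.* We have $S=(s^1)^TDs^2$, where $D_{\omega_1\omega_2}=w(\omega)y_{\omega_3}y_{\omega_4}/d$. Row and column sums give $\|D\|\le Bt^2\le1/4$. Furthermore,

$$\|D\|_F^2\le\frac{B^2Q}d\le Q,\qquad|Dy^2|^2\le\frac{B^2t^2}d\sum_\omega y_{\omega_2}^2y_{\omega_3}^2\le Q,$$

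and likewise $|D^Ty^1|^2\le Q$. The assumption $\|w\|_\square\le1$ gives $|(y^1)^TDy^2|\le Q$.

Since $\cosh x\le e^{x^2/2}$, replacing first $s^1$ and then $s^2$ by standard normal vectors can only increase $\Psi_0=\mathbb E[e^{u_1+u_2+S}]$. With $\widetilde D=\begin{bmatrix}0&D\\D^T&0\end{bmatrix}$, we obtain

$$\Psi_0\le\det(I-D^TD)^{-1/2}\exp\big(\tfrac12\bar y^T(I-\widetilde D)^{-1}\bar y\big)\le\exp(|\bar y|^2/2+4Q).$$

Here, we used $\det(I-D^TD)\ge\exp(-2\|D\|_F^2)$ and $(I-\widetilde D)^{-1}\preccurlyeq I+\widetilde D+2\widetilde D^2$.

4. *The effect of truncation.* We show that

$$\Psi-\Psi_0=\mathbb E[1_{\mathcal G^c}e^{u_1+u_2}(1-e^S)]\le Qe^{|\bar y|^2/2}.\tag{6.7}$$

This is immediate for $Q\ge1$. Let $Q<1$. Using $1-e^S\le-S$, the symmetries of $\mathcal G$, and $|\sinh x|\le|x|\cosh x$, we get

$$\Psi-\Psi_0\le-\mathbb E[1_{\mathcal G^c}S\sinh u_1\sinh u_2]\le\max_s|Su_1u_2|\ \mathbb E[1_{\mathcal G^c}e^{u_1+u_2}].$$

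The maximum is at most $BM^3Q$. The law of $s$ tilted by $e^{u_1+u_2}$ is a product law with means $\tanh y_v$, so (6.3) bounds the last expectation by $e^{-d}e^{|\bar y|^2/2}$. This proves (6.7) for large $d$. Since $e^{4Q}+Q\le e^{5Q}$, we obtain (6.6) and hence (6.5).

5. *Correction.* Let $\varepsilon$ be an independent vector of random signs, and put $X=\alpha Y+\sqrt{1-\alpha^2}\,\varepsilon$. There is an absolute constant $c_0>0$ with $\ln\cosh x\le x^2/2-c_0\min\{x^4,x^2\}$. By (6.5),

$$\ln\mathbb E[e^{y^TX}]\le|y|^2/2+\big(23\alpha^2-c_0(1-\alpha^2)^2\big)\Gamma(y).$$

For a small absolute constant $\alpha>0$, the vector $X$ is therefore strictly sub-Gaussian. By (6.4), it has the required moments with $\lambda=\alpha^4\mathbb P(\mathcal G)$. After appending independent standard normal coordinates, its law belongs to $\mathcal P$. Thus, $\|w\|_*\le1/\lambda$. ∎

### 6.3. Embedding of arbitrary tensors.

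In this subsection, all $L^r$-norms refer to uniform probability measures, and $[n]=\{1,\dots,n\}$. With this convention, $\|w\|_\square$ is the norm of the multilinear form $\mathbb E_\omega[w(\omega)y_\omega]$ on $L^4(J_1)\times\dots\times L^4(J_4)$. For $\tau:[n]^4\to\mathbb R$, let $\|\tau\|$ be the norm of the form $\mathbb E_i[\tau(i)a^1_{i_1}a^2_{i_2}a^3_{i_3}a^4_{i_4}]$ on $L^4([n])^4$.

**Proposition 6.2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $d\ge n^{C_0}$. Give the coordinates independent uniform colors $\chi_v\in[n]$, and put $w(\omega)=\tau(\chi_{\omega_1},\dots,\chi_{\omega_4})$. Then $\|\tau\|/2\le\|w\|_\square\le2\|\tau\|$ with probability at least $0.9$.*

The next lemma reduces the proof to bounded test functions.

**Lemma 6.3.** *Let $\Omega\subset E^2$ have measure at most $\nu>0$, and let $y^j\ge0$ satisfy $\|y^j\|_{L^4}\le1$. Then $\mathbb E_\omega[1_\Omega y_\omega]\le2(3\nu^{1/6}+2d^{-1/2})^{1/2}$.*

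*Proof.* Let $E'\subset E$ have measure at most $\sqrt\nu$, and let $\alpha,\beta\ge0$ have unit $L^2$-norm. Split both functions at height $\nu^{-1/6}$. The parts above this height have mean at most $\nu^{1/6}$, so (6.2) gives

$$\mathbb E_e[1_{E'}(e)\alpha(e_0)\beta(e_1)]\le3\nu^{1/6}+2d^{-1/2}.\tag{6.8}$$

Let $\Omega'$ be the part of $\Omega$ in those rows $e$ whose section has measure at most $\sqrt\nu$. The other rows have total measure at most $\sqrt\nu$. Hence, each column of $\Omega\setminus\Omega'$ has measure at most $\sqrt\nu$.

By the Cauchy–Schwarz inequality, $\mathbb E[1_{\Omega'}y_\omega]^2\le\mathbb E[1_{\Omega'}y_{\omega_1}^2y_{\omega_3}^2]$. Apply (6.8) in each row to $y^1(e,\cdot)^2$ and $y^3(e,\cdot)^2$, and average over $e$. This bounds the last expectation by $3\nu^{1/6}+2d^{-1/2}$. The set $\Omega\setminus\Omega'$ is treated in the same way, using columns and $y^2,y^4$. ∎

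*Proof of Proposition 6.2.* We normalize $\|\tau\|=1$. Testing with indicator functions gives $\|\tau\|_\infty\le n^3$.

1. *Lower bound.* Let $a^1,\dots,a^4$ be maximizers of unit norm, so that $\|a^j\|_\infty\le n^{1/4}$. Put $y_v=a^j_{\chi_v}$ for $v\in J_j$. The variables $\mathbb E_\omega[w(\omega)y_\omega]$ and $\|y^j\|_{L^4}^4$ have mean one. Each square shares a side with at most $4d$ squares, so their variances are at most $4n^8/M$. Chebyshev's inequality gives $\|w\|_\square\ge1/2$ with probability at least $0.95$.

2. *Coloring one class at a time.* For $k=0,\dots,4$, consider the multilinear form

$$\Lambda_k=\mathbb E_{\omega,i}\Big[\tau(\chi_{\omega_1},\dots,\chi_{\omega_k},i_{k+1},\dots,i_4)\prod_{j\le k}y^j(\omega_j)\prod_{j>k}y^j(\omega_j,i_j)\Big]$$

on the corresponding $L^4$-spaces. Hölder's inequality gives $\|\Lambda_0\|\le1$, and $\|\Lambda_4\|=\|w\|_\square$. We condition on the colors in $J_1,\dots,J_{k-1}$ and show that $\|\Lambda_k\|\le\|\Lambda_{k-1}\|+1/4$ with probability at least $0.99$.

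For arguments $y^j$, $j\ne k$, in the unit balls, write $\Lambda_{k-1}=\mathbb E_{v,i}[y^k(v,i)\phi(v,i)]$. Let $\Phi$ be the set of functions $\phi$ obtained in this way. It does not depend on the colors in $J_k$. With $\|\phi\|_\chi=\|v\mapsto\phi(v,\chi_v)\|_{L^{4/3}}$, duality gives

$$\|\Lambda_{k-1}\|=\sup_{\phi\in\Phi}\|\phi\|_{L^{4/3}},\qquad\|\Lambda_k\|=\sup_{\phi\in\Phi}\|\phi\|_\chi.$$

For every coloring, we have $\|\cdot\|_\chi\le n\|\cdot\|_{L^{4/3}}$.

3. *A small net for $\Phi$.* Let $\eta=1/(20n)$. First, set all entries of the three arguments with modulus above $R$ to zero. The functions $\max_i|y^j(\cdot,i)|$ have $L^4$-norm at most $n^{1/4}$, and the affected squares have measure at most $\nu=3n/R^4$. By Lemma 6.3 and duality, $\phi$ changes by at most $2n^4(3\nu^{1/6}+2d^{-1/2})^{1/2}$ in $L^{4/3}$. This is at most $\eta/2$ for $R=n^{C_1}$ and sufficiently large $C_1,C_0$. The new function $\phi'$ is bounded by $b=n^3R^3$.

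Next, replace each remaining entry $y$ independently by $\operatorname{sign}(y)R/\rho$ with probability $\rho|y|/R$, and by zero otherwise, where $\rho\in(0,1/6)$. The resulting function $\phi''$ has mean $\phi'$. Each value $\phi''(v,i)$ is an average of $d$ independent terms, because the squares through $v$ have no other side in common. Hence,

$$\mathbb E\big[\|\phi''-\phi'\|_{L^2}^2\big]\le b^2/(\rho^3d).$$

The expected number of nonzero entries is at most $3\rho nM$. By Markov's inequality, some realization has at most $9\rho nM$ nonzero entries and squared error at most $3b^2/(\rho^3d)$. Clipping $\phi''$ to $[-b,b]$ does not increase this error.

The clipped functions arising from all such sign patterns form a set $\mathcal N$ with $\ln|\mathcal N|\le C\rho\ln(1/\rho)nM$. Choose $\rho=n^{-C_2}$ such that this is at most $M/(400b^3)$. Then choose $C_0$ such that $\mathcal N$ approximates $\Phi$ within $\eta$ in $L^{4/3}$ and $M\ge2000\,b^3$.

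4. *Concentration.* For $\psi\in\mathcal N$, Hoeffding's inequality shows that $\|\psi\|_\chi^{4/3}\le\|\psi\|_{L^{4/3}}^{4/3}+1/20$ fails with probability at most $\exp(-M/(200b^3))$. With probability at least $0.99$, it holds on all of $\mathcal N$. In that case, each $\phi\in\Phi$ satisfies

$$\|\phi\|_\chi\le\|\phi\|_{L^{4/3}}+(n+1)\eta+20^{-3/4}\le\|\phi\|_{L^{4/3}}+1/4.\qquad∎$$

*Proof of part 4 of Theorem 2.2.* By [4], it is NP-hard to approximate the matrix norm $\|F\|_{4\to4}=\max_{\|a\|_4\le1}\|Fa\|_4$ within any constant factor. Given $F\ne0$ with $n\ge2$ columns, define

$$\tau(i)=n^3\sum_rF_{ri_1}F_{ri_2}F_{ri_3}F_{ri_4}.$$

Hölder's inequality gives $\|\tau\|=\|F\|_{4\to4}^4$.

Choose $d$ polynomial in $n$ and large enough for Theorem 6.1 and Proposition 6.2, with $d^{1/20}\ge2n^3$. Choose $p$ polynomial in $d$ as in subsection 6.1, and construct $w$ as in Proposition 6.2. With probability at least $0.9$, the conclusion of that proposition holds, and then

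$$\|w\|_\infty\le n^3\|\tau\|\le d^{1/20}\|w\|_\square.$$

Theorem 6.1, applied to $w/\|w\|_\square$, shows that $\|w\|_*$ and $\|F\|_{4\to4}^4$ agree up to constant factors.

Now, let $U$ be returned by a scheme of degree four, and suppose that (2.2) holds. The optimal value of the convex program

$$\max_z\Big\{\frac1d\sum_\omega w(\omega)z(\omega):\ U(T_z)\le1\Big\}\tag{6.9}$$

agrees with $\|w\|_*$ up to a constant factor.

Part 2 of Theorem 6.1, applied to $\operatorname{sign}(z)$, and the boundedness of fourth moments give $c\|z\|_1/d\le\|T_z\|_{\mathcal P}\le C\|z\|_1$. Thus, the feasible set of (6.9) lies between two known balls centered at zero whose radii have a polynomial ratio. Evaluations of $U$ provide a weak membership oracle, and the ellipsoid method solves (6.9) within a factor of two in polynomial time [12, sect. 4.3].

We have approximated $\|F\|_{4\to4}$ within a constant factor with probability at least $0.8$. Hence, $\mathrm{NP}\subset\mathrm{BPP}$. ∎

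## 7. Conclusion and outlook.

Under (2.1) and $\mathrm{NP}\not\subset\mathrm{BPP}$, schemes in the sense of Definition 2.1 exist exactly up to degree five for wide covariance intervals, and exactly up to degree three for known mean and covariance. In the latter case, the quadratic scheme of [18] already reaches the threshold.

The constants and the size of the SDP in section 4 are large, and we make no claim of numerical efficiency. Part 4 of Theorem 2.2 excludes convex bounds only. We have not shown that estimating a single value $\|h\|_{\mathcal P}$ is NP-hard in that setting. It also remains open which degrees are tractable if the width of the covariance interval tends to zero more slowly than every negative power of $p$.
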